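# Individual dynamics as collective dynamics: a short proof of the segregation transition in a block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grauwin, Bertin, Lemoy and Jensen found that a Schelling-like city passes from a segregated to a mixed state as its agents become more cooperative. This note gives a short proof based on an exact change of utility: whatever their cooperativity, the agents move like fully cooperative agents with a modified utility $g$. For the peaked utility, in the limit of many large blocks and vanishing noise, a half-filled city houses almost everyone at the maximum of $g$. Both thresholds of the phase diagram are then read from two slopes. The same counting estimate proves the concave hull rule for every continuous utility at every positive temperature, apart from ties between three or more densities, where that rule can fail.

*segregation | potential games | cooperativity | phase transitions*

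It is easy to predict what a population will do when its members all work for the total welfare: if there is room, each is placed where it is happiest. Selfish agents seem to call for another method, since their choices can add up to a state that none of them wants [1]. Grauwin, Bertin, Lemoy and Jensen [2] joined the two behaviors in a single model of a city. Their main result has three parts: (A) the stationary distribution derives from a block potential; (B) the concave hull of this potential decides whether the city separates into phases; (C) for a peaked utility at vanishing noise, segregation ends at an explicit degree of cooperativity. They obtain the potential from an ansatz for large blocks, take (B) from the theory of liquid–vapor coexistence [3], and deduce (C) from (B). (I follow the arXiv version of [2].) A later treatment of selfish agents [4] writes the potential exactly but keeps this route to the phases.

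Here I reduce every degree of cooperativity to the easy, fully cooperative case. The transition (C) then needs no entropy formula, concave hull or coexistence equations, and the constrained optimization over all blocks becomes the search for the peak of one function. The closest earlier idea is due to Jensen et al. [5], who convert altruists into equivalent egoists in order to follow their moves. I use that conversion in the opposite direction. The other ingredients are classical: Rosenthal's potential [6], also used with taxes or altruism in [7, 8], the Gibbs form of logit dynamics [9], the per capita optimization of club theory [10], and the counting of types [11]. All that is needed is proved below.

## Model

A city has $Q\ge2$ blocks of $H$ cells, with at most one agent per cell. It houses $N=\lfloor\rho_0HQ\rfloor\ge1$ agents, where $0<\rho_0<1$ is fixed. A configuration $x=\{\rho_q\}$ lists the densities $\rho_q=n_q/H$, where $n_q$ is the population of block $q$. Its entropy is $S(x)=\sum_q\ln\binom H{n_q}$. A resident of block $q$ has utility $u(\rho_q)$, and the total utility is $U(x)=\sum_qn_qu(\rho_q)$.

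In one step, an agent and a vacant cell are drawn uniformly. If they belong to different blocks, the move is accepted with probability

$$\frac1{1+e^{-\mathcal C/T}},\qquad \mathcal C=(1-\alpha)\Delta u+\alpha\Delta U. \tag{1}$$

Here $\Delta u$ and $\Delta U$ are the resulting changes in the mover's utility and in $U$. The parameter $T>0$ is the temperature, and $\alpha\in[0,1]$ is the cooperativity.

In all limits, $H$ and $Q$ tend to infinity and $T$ is either fixed or tends to zero, with no condition on the relative rates. Error terms are uniform in $x$. The city **settles on** a set $K$ if, for every $\varepsilon>0$, the fraction of blocks whose density is farther than $\varepsilon$ from $K$ tends to zero in stationary probability.

## Potential function

**Change of utility.** Mix the utility with its running average:

$$g_H\!\left(\frac nH\right)=\alpha\,u\!\left(\frac nH\right)+\frac{1-\alpha}n\sum_{k=1}^nu\!\left(\frac kH\right),\qquad g(\rho)=\alpha\,u(\rho)+\frac{1-\alpha}\rho\int_0^\rho u. \tag{2}$$

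The second formula is used when $u$ is Riemann integrable, and both functions are set to $u(0)$ at $0$. Summing $g_H$ over the agents gives

$$V(x)=\sum_qn_q\,g_H(\rho_q)=\alpha U(x)+(1-\alpha)\sum_q\sum_{k=1}^{n_q}u(k/H).$$

A move removes one term from the double sum, the mover's old utility, and adds one, its new utility. Hence $\mathcal C=\Delta V$. In other words, *the model with utility $u$ and cooperativity $\alpha$ is the same Markov chain as the model with utility $g_H$ and cooperativity $1$.*

**(A) Stationary distribution.** *For any utility, the unique stationary distribution is $\Pi(x)\propto e^{F(x)/T}$, with $F=V+TS$. If $u$ is Riemann integrable, then*

$$F(x)=H\sum_qf(\rho_q)+o(HQ),\qquad f(\rho)=\rho g(\rho)+Ts(\rho), \tag{3}$$

*where $s(\rho)=-\rho\ln\rho-(1-\rho)\ln(1-\rho)$.*

*Proof.* A move from block $q$ to block $r$ can be drawn in $n_q(H-n_r)$ ways, and its reverse in $(n_r+1)(H-n_q+1)$ ways. These numbers have ratio $e^{\Delta S}$, and the acceptance probabilities have ratio $e^{\Delta V/T}$. So $\Pi$ satisfies detailed balance. It is unique because any target configuration can be reached by moving agents from blocks that have too many to blocks that have too few.

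The difference between $\frac1H\sum_{k=1}^nu(k/H)$ and $\int_0^{n/H}u$ is at most the gap between the upper and lower Riemann sums of $u$ on $[0,1]$ with mesh $1/H$. Therefore

$$V(x)=H\sum_q\rho_qg(\rho_q)+o(HQ). \tag{4}$$

Finally, $\binom Hne^{-Hs(n/H)}$ is the largest of the $H+1$ probabilities of the binomial law with parameters $H$ and $n/H$. It lies between $1/(H+1)$ and $1$, so $S=H\sum_qs(\rho_q)+o(HQ)$. ∎

The function $f$ is the block potential of [2]. One may prefer to redraw whenever the agent and the cell share a block. This multiplies the weight of $x$ by the number of admissible pairs, which lies between $1$ and $(HQ)^2$. It changes $F$ by $o(HQ)$ and affects none of the limits in (B) and (C).

One estimate leads from the potential to the state of the city.

**Lemma.** *Let $d\ge0$ be continuous on $[0,1]$ and vanish at points $a\le\rho_0\le b$. Suppose that $F(x)=c-H\sum_qd(\rho_q)+o(HQ)$, with $c$ independent of $x$. Then the city settles on the zero set of $d$.*

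*Proof.* Let $D(x)=\frac1Q\sum_qd(\rho_q)$. Put $\lfloor aH\rfloor$ agents in every block, then raise the blocks one by one to $\lceil bH\rceil$ until all $N$ agents are housed. In this configuration $x_0$, all blocks but at most one have density within $1/H$ of $a$ or $b$, so $D(x_0)\to0$.

Fix $\delta>0$. For large $H$ and $Q$, every $x$ with $D(x)\ge2\delta$ satisfies $F(x)\le F(x_0)-\delta HQ$. There are at most $(H+1)^Q$ configurations, so

$$\Pi(D\ge2\delta)\le\big[(H+1)e^{-\delta H/T}\big]^Q\to0.$$

The claim follows, since $d$ has a positive lower bound outside any neighborhood of its zero set. ∎

For a general continuous utility, consider the affine functions $A\ge f$ on $[0,1]$ and choose one with $A(\rho_0)$ minimal. It exists because those with $A(\rho_0)\le\max f$ form a nonempty compact family. The minimal value is the concave hull $\hat f(\rho_0)$. Let $K$ be the set where $A=f$.

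**(B) Concave hull rule.** *Let $u$ be continuous and $T$ fixed. The city settles on $K$.*

- *If $f(\rho_0)<\hat f(\rho_0)$, it separates: with probability tending to one, the blocks near $K\cap[0,\rho_0)$ and those near $K\cap(\rho_0,1]$ each form a fraction bounded away from zero.*
- *If $f(\rho_0)=\hat f(\rho_0)$, equal densities maximize $\sum_qf(\rho_q)$ at mean density $\rho_0$. The city settles on $\{\rho_0\}$, provided $K$ does not contain points strictly on both sides of $\rho_0$.*

*Proof.* Take $d=A-f$. If $d$ had no zero in $[0,\rho_0]$, then $d\ge\delta>0$ on some interval $[0,t]$ with $\rho_0<t\le1$. The line $A(\rho)+\delta(\rho-t)$ would still lie above $f$ and would be lower at $\rho_0$, a contradiction. Likewise, $d$ has a zero in $[\rho_0,1]$. Since $A$ is affine, $\sum_qA(\rho_q)$ does not depend on $x$, and the lemma applies.

The average of $\rho_q-\rho_0$ tends to zero, so excesses balance deficits. If $\rho_0\notin K$, almost all blocks stay a fixed distance from $\rho_0$, and the balance requires a positive fraction on each side. If $\rho_0\in K$, then $\sum_qf(\rho_q)\le QA(\rho_0)=Qf(\rho_0)$ at mean density $\rho_0$. If moreover $\rho_0$ is the least or greatest point of $K$, the average deviation on one side tends to zero, hence so does the other. ∎

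When $K$ has at most two points, this is exactly the rule of [2]. Ties between more densities are not discussed there, and the proviso cannot be dropped (see the end of this section).

**The transition.** Now take the peaked utility used in [2], following [12], with $0\le m<1$:

$$u(\rho)=2\rho\quad(\rho\le\tfrac12),\qquad u(\rho)=m+2(1-m)(1-\rho)\quad(\rho\ge\tfrac12).$$

On $[0,\frac12]$, Eq. (2) gives the increasing function $g(\rho)=(1+\alpha)\rho$. On $[\frac12,1]$, it gives the strictly concave function

$$g(\rho)=2-m-(1+\alpha)(1-m)\rho-\frac{(1-\alpha)(2-m)}{4\rho}, \tag{5}$$

whose slopes at the two ends are

$$g'(\tfrac12{}^+)=1-\alpha(3-2m),\qquad g'(1)=\tfrac14\big[3m-2-\alpha(6-5m)\big].$$

So $g$ has a unique maximum, located at

$$\rho_s=\begin{cases}\dfrac12&\text{if }\alpha\ge\alpha_c:=\dfrac1{3-2m},\\[2mm] 1&\text{if }\alpha\le\alpha_t:=\dfrac{3m-2}{6-5m},\\[2mm] \dfrac12\sqrt{\dfrac{(1-\alpha)(2-m)}{(1+\alpha)(1-m)}}&\text{otherwise.}\end{cases} \tag{6}$$

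**(C) Phase diagram.** *Take the peaked utility and let $T\to0$. If $\rho_0\le\rho_s$, the city settles on $\{0,\rho_s\}$. If $\rho_0>\rho_s$, it settles on $\{\rho_0\}$.*

*Proof.* Since $0\le S\le HQ\ln2$, we have $TS=o(HQ)$, and Eq. (4) gives

$$F(x)=Ng(\rho_s)-H\sum_q\rho_q\big[g(\rho_s)-g(\rho_q)\big]+o(HQ).$$

The shortfall $d(\rho)=\rho[g(\rho_s)-g(\rho)]$ is nonnegative and vanishes exactly at $0$ and $\rho_s$. For $\rho_0\le\rho_s$, which always includes the half-filled city, the lemma completes the proof.

For $\rho_0>\rho_s$, let $A$ be the tangent at $\rho_0$ to $\varphi(\rho)=\rho g(\rho)$. On $[\frac12,1]$, $\varphi$ is a strictly concave parabola, so $A>\varphi$ there except at $\rho_0$. Also $A(0)=-\rho_0^2g'(\rho_0)>0=\varphi(0)$. As $\varphi$ is convex on $[0,\frac12]$, it follows that $A>\varphi$ on that interval too. Apply the lemma to $A-\varphi$. ∎

In the first case, conservation of agents shows that the fraction of blocks near $\rho_s$ tends to $\rho_0/\rho_s$. Almost all agents live in those blocks, so the mean utility $U/N$ tends in probability to $u(\rho_s)$. At $\rho_0=\frac12$, Eq. (6) is therefore the phase diagram of [2]:

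- For $\alpha\ge\alpha_c$, the city is mixed and the mean utility takes its optimal value $1$.
- For $\alpha<\alpha_c$, empty blocks coexist with overcrowded ones and the mean utility is below $1$.
- For $m>\frac23$, the mean utility stays at $m$ until $\alpha$ reaches $\alpha_t$, and then increases strictly up to $\alpha_c$.

Strong noise removes the segregation. Indeed $s''\le-4$, while $\varphi''\le2(1+\alpha)$ away from $\frac12$, and $\varphi'$ jumps by $-\alpha(2-m)\le0$ at $\frac12$. For fixed $T>(1+\alpha)/2$, the function $f$ is thus strictly concave, and (B) gives a homogeneous city.

**A remark on ties.** The following example, which the proofs do not use, shows that the proviso in (B) is needed. Take $\alpha=0$, $\rho_0=\frac12$, and $H=Q$ divisible by $4$. Let $u(\rho)=T\ln\frac\rho{1-\rho}$ on $[\frac14,\frac34]$, extended continuously by constants. Then $f$ is concave, and constant on $[\frac14,\frac34]$.

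By (A), $\Pi(x)\propto\prod_qw_{n_q}$, where $w_n/w_{n-1}=e^{u(n/H)/T}(H-n+1)/n$. These weights peak at $n=3H/4$ and stay within a factor $3$ of the peak on $[H/4,3H/4]$. At least $(H/2)^Q/(HQ)$ configurations have all $n_q$ in this range, since the central value of the sum of $Q$ such integers is the most frequent. At most $[2e(\varepsilon H+1)]^Q$ configurations satisfy $\frac1Q\sum_q|\rho_q-\frac12|\le\varepsilon$, as one sees by choosing signs and then absolute values. Their total probability is at most $HQ[12e(\varepsilon+1/H)]^Q$, which tends to zero for $\varepsilon=1/100$. So $f=\hat f$, yet the city is not homogeneous.

## Link to Schelling's model with two colors

The argument also covers the extension in [2] to red and green agents whose utilities $u_R$ and $u_G$ depend on the density of their own color. Apply Eq. (2) to each color. Again $\mathcal C=\Delta V$, and detailed balance holds with $S=\sum_q\ln\big[\binom H{n_{qR}}\binom{H-n_{qR}}{n_{qG}}\big]$. The chain is irreducible, because a vacancy allows two agents to exchange blocks in at most three moves. For Riemann integrable utilities, the estimates in (A) give the block potential

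$$f(y,z)=y\,g_R(y)+z\,g_G(z)-T\big[y\ln y+z\ln z+(1-y-z)\ln(1-y-z)\big],$$

where $y$ and $z$ are the red and green densities. The proof of the lemma carries over, with at most $(H+1)^{2Q}$ configurations, whenever there is a configuration $x_0$ with $D(x_0)\to0$.

Give both colors the peaked utility and $\lfloor\rho_0HQ/2\rfloor$ agents, and let $T\to0$.

*If $\alpha\ge\alpha_c$, the density of each color settles on $\{0,\frac12\}$.* Use $d(y)+d(z)$, with the shortfall $d$ from (C). To build $x_0$, reserve $\lfloor H/2\rfloor$ cells of every block for each color and fill these reserves one by one.

*If $\alpha<\alpha_c$ and $\rho_0\le\rho_s$, the city settles on $\{(0,0),(\rho_s,0),(0,\rho_s)\}$.* Use the same function, whose fourth zero $(\rho_s,\rho_s)$ is now excluded by $2\rho_s>1$. To build $x_0$, give half of the blocks to each color and fill them as in the lemma. If $Q$ is odd, one shared block takes any remaining agents.

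*If $\rho_0>\rho_s$ and $\alpha<m/(4-3m)$, the city settles on $\{(\rho_0,0),(0,\rho_0)\}$.* Build $x_0$ in the same way, at density $\rho_0$, and use $A(y+z)-\varphi(y)-\varphi(z)$, with the tangent $A$ from (C). On the axes, this function is nonnegative and vanishes only at the two stated points. At $(\frac12,\frac12)$, it is at least $g(1)-g(\frac12)=\frac14[m-\alpha(4-3m)]>0$.

It remains to see that no other point is a minimum. By symmetry, take such a point with $y\ge z>0$, so that $z<\frac12$. If $y\ne\frac12$, the second derivative along $(1,-1)$ is at most $-2(1+\alpha)m<0$. If $y=\frac12$, the second derivative along $(0,1)$ is $-2(1+\alpha)<0$. In each case both directions are allowed, so the point is not a minimum.

The single-color blocks of density $\rho_0$ reported in [2] at low cooperativity thus require $\rho_0\ge\rho_s$. In a sparser city, their density is $\rho_s$. The overlapping neighborhoods simulated in [2] are not treated here.

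## Conclusion

In this model, selfishness replaces the utility by its running average, and the city then behaves collectively. This also explains why the optimum survives below full cooperativity, a point left for further analysis in [2]. Writing $\bar u(\rho)=\frac1\rho\int_0^\rho u$, Eq. (2) gives

$$g'=\alpha u'+(1-\alpha)\,\frac{u-\bar u}{\rho}.$$

If $u$ is continuous with a unique interior maximum, the second term is positive there for every $\alpha<1$. When $u$ is smooth, the first term vanishes, so any amount of selfishness displaces the peak. The peaked utility has a corner instead. Just to its right, the two terms equal $-2\alpha(1-m)$ and $1-\alpha$, and the corner holds the peak in place exactly when $\alpha\ge1/(3-2m)$.
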